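# A short derivation of the posterior of infinitely divisible priors for multivariate survival functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brück (2025) characterized the posterior of the priors obtained by randomizing the exponent measure of a min-id distribution by an infinitely divisible random measure. We give a short proof of his theorem in full generality. The prior and the data are realized as the sum and the minimum of the atoms of one Poisson random measure, and the posterior is then read off from the Mecke equation. No results on conditional distributions of min-id processes are needed. The argument also yields the posterior of the exponent measure itself. Consequently, all factors of the posterior survival function are min-id, which answers a question of Brück, and his continuity assumption can be dropped.

*MSC2020 subject classifications:* Primary 62G05; secondary 60G57.

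*Keywords:* Bayesian nonparametrics, infinitely divisible random measure, min-id distribution, Mecke equation.

## 1. Introduction

Many priors in Bayesian survival analysis model a survival function as $\exp(-\mu((-\infty,s]))$ for a random measure $\mu$. The classical instances are neutral-to-the-right priors [4] and mixture hazard models [6, 12]. Their posteriors have a common shape: the Lévy measure is exponentially tilted, and finitely many random terms are added to account for the observed events.

Brück [2] placed these models in a single multivariate framework. He takes an infinitely divisible exponent measure (IDEM) $\mu$ and draws, conditionally on $\mu$, i.i.d. random vectors $X_1,X_2,\ldots$ in $\mathbb R^d$ with
$$P(X_j>a\mid\mu)=\exp\big(-\mu((a,\boldsymbol\infty]^{\complement})\big).$$
His main result [2, Theorem 4.4] states that the posterior survival function splits into two independent factors. One is generated by an IDEM with tilted Lévy measure. The other is a product of random survival functions, one for each block of a random partition of the observed coordinates. Whether these are always min-id is left open there.

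The proof in [2], which is the only one known to us, integrates out $\mu$ and reconstructs the posterior from the law of the data. It has four stages.

1. The data sequence is shown to be min-id, and its exponent measure is identified by inclusion–exclusion [2, Theorem 2.11].
2. The theory of conditional distributions of max-id processes of Dombry and Eyi-Minko [5] is applied to this sequence.
3. The resulting extremal sequences are shown to be exchangeable, by an invariance argument for disintegration kernels [2, Lemma 4.3].
4. De Finetti's theorem turns these sequences back into random survival functions.

We avoid this round trip by keeping $\mu$. Each summand $\eta$ in the Poisson representation of $\mu$ receives its own i.i.d. sample, and the data are the minimum of these samples. Finitely many summands attain an observed value. By the Mecke equation, the others form a copy of the prior, subject only to its sample exceeding the data. This event has likelihood $e^{-\mu g}$ for an explicit function $g$, which is the tilt. Every factor of the posterior is thus generated by a part of $\mu$, so exchangeability and the min-id property need no separate argument. The proof uses only textbook facts on random measures and disintegration.

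The tools have a history. Hitting scenarios go back to Wang and Stoev [13] and to [5]. Applying the Mecke equation to the extremal atoms and then disintegrating is the device behind [5]; see Last and Molchanov [10] for an abstract form of its first half. We carry out this calculation in full, on a space that also records $\eta$. The combination of Palm calculus and exponential tilting for posterior analysis is due to James [7, 8], and marking the atoms of a prior by the data they generate is familiar from latent feature models, see e.g. [1]. Our construction is suggested by the mixture form of the exponent measure found in [2, 3]. The contribution of this paper is that conditioning before this mixture is integrated out replaces all four stages above.

Section 2 gives the joint representation of prior and data. Section 3 states the results, and Section 4 contains all proofs.

## 2. Min-id sequences and infinitely divisible exponent measures

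Minima and inequalities between vectors are understood in every coordinate, and $\inf\emptyset=\infty$. We write $\eta f=\int f\,d\eta$ and abbreviate Poisson random measure as PRM. Atoms of a PRM are counted with multiplicity.

### 2.1. IDEM priors

Let $E=(-\infty,\infty]^d$ and $A_a=E\setminus(a,\boldsymbol\infty]$ for $a\in\mathbb R^d$. Let $M$ be the standard Borel space of measures on $E\setminus\{\boldsymbol\infty\}$ that are finite on every $A_a$. In [2] each such measure carries an additional infinite atom at $\boldsymbol\infty$, a convention that has no effect here.

For $\eta\in M$, the *min-id distribution* $Q_\eta$ is the law on $E$ of the minimum of the atoms of a PRM with intensity $\eta$. It is determined by its survival function
$$S_\eta(a)=Q_\eta((a,\boldsymbol\infty])=e^{-\eta(A_a)},\qquad a\in\mathbb R^d .$$
In particular, $S_{\eta+\eta'}=S_\eta S_{\eta'}$ and $Q_0=\delta_{\boldsymbol\infty}$.

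An *IDEM* is an infinitely divisible random element $\mu$ of $M$. By the Lévy–Khintchine representation [9, Theorem 3.20], the laws of IDEMs correspond to the pairs $(\alpha,\nu)$, where $\alpha\in M$ and $\nu$ is a $\sigma$-finite measure on $M\setminus\{0\}$ with $\int\min\{\eta(A_a),1\}\,\nu(d\eta)<\infty$ for all $a$. The IDEM with *characteristics* $(\alpha,\nu)$ is distributed as $\alpha+\sum_k\eta_k$, where the $\eta_k$ are the atoms of a PRM with intensity $\nu$. Its law is determined by
$$\mathbb E\,e^{-\mu f}=e^{-\psi(f)},\qquad \psi(f)=\alpha f+\int(1-e^{-\eta f})\,\nu(d\eta),\qquad f\ge0 .$$

Put $h_i(s)=\mu\{z: z_i\le s\}$. The following two conditions are those of [2].

**Condition 1.** For each $1\le i\le d$, $h_i(s)\to\infty$ almost surely as $s\to\infty$.

**Condition 2.** Condition 1 holds and each $h_i$ is stochastically continuous.

Under Condition 1, the random probability measure $Q_\mu$ is called an *IDEM prior*. We assume Condition 1 from now on.

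### 2.2. A joint representation of the prior and the data

A sequence $y=(y_j)_{j\in\mathbb N}\in E^{\mathbb N}$ has coordinates $y_t$, where $t=(i,j)\in\{1,\ldots,d\}\times\mathbb N$. For a set $B$ of such indices we write $y_B=(y_t)_{t\in B}$.

Let $\lambda_\alpha$ be the sum over $j\in\mathbb N$ of the images of $\alpha$ under $z\mapsto(\boldsymbol\infty,\ldots,\boldsymbol\infty,z,\boldsymbol\infty,\ldots)$, with $z$ in position $j$. Let $\Pi$ be a PRM on $M\times E^{\mathbb N}$ with the $\sigma$-finite intensity
$$\Gamma(d\eta,dy)=\nu(d\eta)\,Q_\eta^{\otimes\mathbb N}(dy)+\delta_0(d\eta)\,\lambda_\alpha(dy).\tag{1}$$
Define
$$\mu=\mu(\Pi)=\alpha+\sum_{(\eta,y)\in\Pi}\eta,\qquad X=X(\Pi)=\inf_{(\eta,y)\in\Pi}y .$$

**Lemma 2.1.**

(i) *$\mu$ is an IDEM with characteristics $(\alpha,\nu)$. Given $\mu$, the vectors $X_1,X_2,\ldots$ are i.i.d. with law $Q_\mu$.*

(ii) *Almost surely, for every index $t$ and every $s\in\mathbb R$, only finitely many atoms satisfy $y_t\le s$, and $X_t$ is finite. Under Condition 2, exactly one atom satisfies $y_t=X_t$.*

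The second components of the atoms of $\Pi$ form a PRM with minimum $X$ and intensity
$$\lambda=\lambda_\alpha+\int Q_\eta^{\otimes\mathbb N}\,\nu(d\eta).$$
This is the exponent measure in terms of which the results of [2] are stated.

Fix the sample size $n$ and put $T=\{1,\ldots,d\}\times\{1,\ldots,n\}$, so that the data are $X_T=(X_1,\ldots,X_n)$.

**Definition 2.2.** An atom $(\eta,y)$ is *extremal* if $y_t=X_t$ for some $t\in T$. List the finitely many extremal atoms in uniformly random order as $(\mu^{(l)},Y^{(l)})_{1\le l\le L}$. The *hitting scenario* is
$$\Theta=(\Theta_1,\ldots,\Theta_L),\qquad \Theta_l=\{t\in T:Y^{(l)}_t=X_t\}.$$
Let $\mu^{(0)}$ be $\alpha$ plus the sum of the first components of all other atoms.

By construction,
$$\mu=\mu^{(0)}+\mu^{(1)}+\cdots+\mu^{(L)}.\tag{2}$$
The hitting scenario takes values in the countable set of *covers*, by which we mean finite tuples of non-empty sets with union $T$. Under Condition 2 it is a partition of $T$, namely the hitting scenario of [2, Definition 2.6] with its blocks listed in random order.

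## 3. Posterior distribution of IDEM priors

### 3.1. The posterior of the exponent measure

We first describe the laws that appear in the posterior. For $x=(x_1,\ldots,x_n)\in\mathbb R^T$ put
$$g_x=\sum_{j=1}^n\mathbf 1_{A_{x_j}},\qquad \nu_x(d\eta)=e^{-\eta g_x}\nu(d\eta)=\prod_{j=1}^nS_\eta(x_j)\,\nu(d\eta).$$
Since $\nu_x\le\nu$, there is an IDEM with characteristics $(\alpha,\nu_x)$. Denote its law by $R_x$.

For non-empty $B\subseteq T$, let $\lambda^{(B)}$ be the $y_B$-marginal of $\lambda$, restricted to $\mathbb R^B$. It is finite on bounded sets, see (8) below. Taking regular conditional distributions over each cell of a countable partition of $\mathbb R^B$ into bounded sets, we obtain a probability kernel $G_B$ with
$$\Gamma(y_B\in du,\ d\eta,\ y_{T\setminus B}\in dv)=\lambda^{(B)}(du)\,G_B(u;d\eta,dv),\qquad u\in\mathbb R^B.\tag{3}$$
Define $c_B(x)\in[0,1]$ and a probability measure $\pi_B(x,\cdot)$ on $M$ by
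$$G_B\big(x_B;d\eta,\{v>x_{T\setminus B}\}\big)=c_B(x)\,\pi_B(x,d\eta),\tag{4}$$
with $\pi_B(x,\cdot)=\delta_0$ if $c_B(x)=0$. For $B=T$ the constraint on $v$ is void. Thus $\pi_B(x,\cdot)$ is the law of a summand $\eta$ whose sample equals $x$ on $B$ and exceeds $x$ elsewhere.

Finally, for a cover $\theta=(\theta_1,\ldots,\theta_L)$, the linear map $\iota_\theta(x)=(x_{\theta_1},\ldots,x_{\theta_L})$ is injective on $\mathbb R^T$. Hence
$$\rho_\theta(C)=\big(\lambda^{(\theta_1)}\otimes\cdots\otimes\lambda^{(\theta_L)}\big)(\iota_\theta(C))$$
defines a measure on $\mathbb R^T$. For a partition, it is just the product measure.

**Theorem 3.1 (Posterior of the exponent measure).** *For every IDEM prior, the conditional law of the terms $(\mu^{(0)},\mu^{(1)},\ldots,\mu^{(L)})$ in (2), given $X_T=x$ and $\Theta=\theta=(\theta_1,\ldots,\theta_L)$, is*
$$R_x\otimes\pi_{\theta_1}(x,\cdot)\otimes\cdots\otimes\pi_{\theta_L}(x,\cdot).$$
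*Moreover, $P(X_T\in dx,\Theta=\theta)$ equals*
$$\beta_\theta(dx):=\frac1{L!}\,e^{-\psi(g_x)}\prod_{l=1}^Lc_{\theta_l}(x)\ \rho_\theta(dx).\tag{5}$$

In particular, $\tau(x,\theta):=P(\Theta=\theta\mid X_T=x)$ is the density of $\beta_\theta$ with respect to $\sum_{\theta'}\beta_{\theta'}$.

### 3.2. The posterior predictive distribution

Brück's theorem is phrased in terms of $\lambda$ alone. Write $y^+=(y_{n+j})_{j\in\mathbb N}$. For non-empty $B\subseteq T$, let $K_B$ be any probability kernel with
$$\lambda(y_B\in du,\ y_{T\setminus B}\in dv,\ y^+\in d\zeta)=\lambda^{(B)}(du)\,K_B(u;dv,d\zeta),\qquad u\in\mathbb R^B .$$
Given $X_T=x$, generate the following objects.

1. Draw a *conditional hitting scenario* $\tilde\Theta$ from $\tau(x,\cdot)$.
2. Given $\tilde\Theta=(\theta_1,\ldots,\theta_L)$, draw independent sequences $Z^{(1)},\ldots,Z^{(L)}$, where $Z^{(l)}$ has law
$$\frac{K_{\theta_l}\big(x_{\theta_l};\{v>x_{T\setminus\theta_l}\},d\zeta\big)}{K_{\theta_l}\big(x_{\theta_l};\{v>x_{T\setminus\theta_l}\},E^{\mathbb N}\big)}.\tag{6}$$
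3. Independently of steps 1 and 2, draw an IDEM $\bar\mu_n$ with characteristics $(\alpha,\nu_x)$.

The *de Finetti survival function* of a conditionally i.i.d. sequence is the random survival function given which the sequence is i.i.d. It is the limit of the empirical survival functions, and is therefore almost surely determined by the sequence.

**Theorem 3.2 (Posterior of an IDEM prior).** *For every IDEM prior, the following hold.*

(i) *For almost every value $(x,\theta)$ of $(X_T,\tilde\Theta)$, the law (6) is well defined and equals*
$$\int Q_\eta^{\otimes\mathbb N}\,\pi_{\theta_l}(x,d\eta).$$
*Hence $Z^{(l)}$ is exchangeable, and its de Finetti survival function $S^{(l)}$ is min-id: it can be realized as $S_{\eta}$ with $\eta\sim\pi_{\theta_l}(x,\cdot)$.*

(ii) *Conditionally on $X_T$, the de Finetti survival function of $(X_{n+j})_{j\in\mathbb N}$ is distributed as*
$$a\mapsto\exp\big(-\bar\mu_n((a,\boldsymbol\infty]^\complement)\big)\prod_{l=1}^{L}S^{(l)}(a),$$
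*where $\bar\mu_n$ is an IDEM with characteristics $(\alpha,\nu_{X_T})$ that is independent of $\prod_lS^{(l)}$.*

Under Condition 2, $\tilde\Theta$ is a partition and part (ii) is [2, Theorem 4.4], since the order of the blocks does not affect the product. Part (i) answers the question raised after that theorem. In [2], the min-id property is obtained for $d=1$, under a density assumption, and for a class of multivariate neutral-to-the-right priors.

**Example 1 (A fixed atom).** Let $d=n=1$ and $\mu=\alpha+J\delta_0$. Here $\alpha$ is Lebesgue measure on $(1,\infty)$, and $\mathbb Ee^{-sJ}=e^{-\phi(s)}$ with $\phi(s)=\int_0^\infty(1-e^{-sb})\gamma(db)$ for a Lévy measure $\gamma\neq0$. Condition 1 holds, but Condition 2 fails.

Suppose that $X_1=0$ is observed. By (5), $P(X_1=0,L=k)=e^{-\phi(1)}\phi(1)^k/k!$ for $k\ge1$. Each extremal summand is $b\delta_0$ with $b\sim(1-e^{-b})\gamma(db)/\phi(1)$. Theorem 3.1 therefore gives
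$$\mathbb E[e^{-sJ};X_1=0]=e^{-\phi(s+1)}\sum_{k\ge1}\frac{(\phi(s+1)-\phi(s))^k}{k!}=e^{-\phi(s)}-e^{-\phi(s+1)}.$$
This equals $\mathbb E[e^{-sJ}(1-e^{-J})]$, as Bayes' rule requires.

## 4. Proofs

Besides the marking, mapping and superposition theorems for PRMs [11, Chapters 3 and 5], we use the multivariate Mecke equation [11, Chapter 4]. For a PRM $\Pi$ with $\sigma$-finite intensity $\Gamma$ on a standard Borel space and measurable $H\ge0$, it reads
$$\mathbb E\sum_{w_1,\ldots,w_L}^{\ne}H\Big(w_1,\ldots,w_L,\Pi-\sum_{l=1}^L\delta_{w_l}\Big)=\int\mathbb E\,H(w_1,\ldots,w_L,\Pi)\,\Gamma^{\otimes L}(dw),\tag{7}$$
where the sum runs over ordered $L$-tuples of distinct atoms.

### Proof of Lemma 2.1

For $t=(i,j)$ and $s\in\mathbb R$, the definition of $\lambda$ gives
$$\lambda\{y_t\le s\}=\psi(\mathbf 1_{\{z_i\le s\}})=-\log\mathbb E\,e^{-h_i(s)}<\infty.\tag{8}$$
So only finitely many atoms satisfy $y_t\le s$. In particular, $X_t>s$ if and only if every atom satisfies $y_t>s$.

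By (1), we may build $\Pi$ as follows. Mark the atoms $\eta_k$ of a PRM $N$ with intensity $\nu$ by independent sequences with laws $Q_{\eta_k}^{\otimes\mathbb N}$, and add an independent PRM with intensity $\delta_0\otimes\lambda_\alpha$. Then $\mu=\alpha+\sum_k\eta_k$ and, for $a_1,\ldots,a_m\in\mathbb R^d$,
$$P(X_1>a_1,\ldots,X_m>a_m\mid N)=\prod_{j=1}^m\Big(S_\alpha(a_j)\prod_kS_{\eta_k}(a_j)\Big)=\prod_{j=1}^mS_\mu(a_j).$$
This proves (i). By Condition 1, $P(X_t>s)=\mathbb Ee^{-h_i(s)}\to0$, so $X_t$ is finite.

Under Condition 2, (8) is continuous in $s$, so $\lambda^{(\{t\})}$ has no atoms. By (7), the expected number of ordered pairs of distinct atoms of $\Pi$ with the same finite value of $y_t$ is $\int\lambda^{(\{t\})}(\{s\})\,\lambda^{(\{t\})}(ds)=0$. ∎

### Proof of Theorem 3.1

*Step 1: conditioning on $X_T>x$ tilts the Lévy measure.* By Lemma 2.1(i), $P(X_T>x\mid\mu)=e^{-\mu g_x}$. Hence, for $f\ge0$,
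$$\mathbb E[e^{-\mu f};X_T>x]=e^{-\psi(f+g_x)}=e^{-\psi(g_x)}\exp\Big(-\alpha f-\int(1-e^{-\eta f})\,\nu_x(d\eta)\Big),$$
where we used $1-e^{-p-q}=(1-e^{-q})+(1-e^{-p})e^{-q}$. Thus
$$P(\mu\in\cdot\,,\ X_T>x)=e^{-\psi(g_x)}R_x.\tag{9}$$
This also shows that $R_x$ is measurable in $x$.

*Step 2: removing the extremal atoms.* Fix a cover $\theta=(\theta_1,\ldots,\theta_L)$. Let $D$ be the set of tuples $w=(\eta_l,y^{(l)})_{1\le l\le L}$ for which some $x\in\mathbb R^T$ satisfies
$$y^{(l)}_{\theta_l}=x_{\theta_l}\quad\text{and}\quad y^{(l)}_{T\setminus\theta_l}>x_{T\setminus\theta_l},\qquad 1\le l\le L.\tag{10}$$
Necessarily $x=\min_ly^{(l)}_T$, so $D$ is measurable and $x$ is a measurable function of $w$.

Let $w$ be a tuple of distinct atoms of $\Pi$, and let $\Pi'$ consist of the remaining atoms. Then $w$ lists all extremal atoms, with hitting scenario $\theta$, if and only if $w\in D$ and every atom of $\Pi'$ satisfies $y_T>x$. By Lemma 2.1(ii), the last requirement means $X_T(\Pi')>x$. In this case $X_T=x$ and $\mu^{(0)}=\mu(\Pi')$, and the listing $w$ is chosen with probability $1/L!$. For measurable $F\ge0$, (7) therefore yields
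$$\mathbb E\big[F(X_T,\mu^{(0)},\ldots,\mu^{(L)});\Theta=\theta\big]=\frac1{L!}\int_D\mathbb E\big[F(x,\mu,\eta_1,\ldots,\eta_L);X_T>x\big]\,\Gamma^{\otimes L}(dw).\tag{11}$$

*Step 3: reading off the conditional law.* Evaluate the inner expectation in (11) by (9). Disintegrate the $l$-th factor of $\Gamma^{\otimes L}$ by (3) with $B=\theta_l$, and call the variables $(u_l,\eta_l,v_l)$.

The equalities in (10) say that $(u_1,\ldots,u_L)=\iota_\theta(x)$. They turn the integral over $(u_1,\ldots,u_L)$ into an integral with respect to $\rho_\theta(dx)$. For fixed $x$, the inequalities in (10) constrain each $v_l$ separately. By (4), integrating out $v_l$ leaves $c_{\theta_l}(x)\pi_{\theta_l}(x,d\eta_l)$. By Tonelli's theorem, (11) thus equals
$$\int\bigg(\int F(x,\eta_0,\eta_1,\ldots,\eta_L)\,R_x(d\eta_0)\prod_{l=1}^L\pi_{\theta_l}(x,d\eta_l)\bigg)\beta_\theta(dx).$$
Functions $F$ of $x$ alone give $P(X_T\in dx,\Theta=\theta)=\beta_\theta(dx)$. General $F$ then give the conditional law. ∎

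### Proof of Theorem 3.2

(i) Let $B\subseteq T$ be non-empty. On $\{y_B\in\mathbb R^B\}$, the conditional law of $y^+$ given $(\eta,y_T)$ under $\Gamma$ is $Q_\eta^{\otimes\mathbb N}$. For the first term of (1), this is immediate. For the second term, a finite coordinate in $T$ forces $y^+=(\boldsymbol\infty,\boldsymbol\infty,\ldots)$, while $\eta=0$ and $Q_0=\delta_{\boldsymbol\infty}$. By (3) and the uniqueness of disintegrations,
$$K_B(u;dv,d\zeta)=\int_{\eta\in M}G_B(u;d\eta,dv)\,Q_\eta^{\otimes\mathbb N}(d\zeta)\tag{12}$$
for all $u$ outside a $\lambda^{(B)}$-null set $N_B$.

The pair $(X_T,\tilde\Theta)$ has the same law as $(X_T,\Theta)$. By (5) and the definition of $\rho_\theta$, almost every value $(x,\theta)$ satisfies $x_{\theta_l}\notin N_{\theta_l}$ and $c_{\theta_l}(x)>0$ for all $l$. Inserting (12) into (6) and using (4) proves (i).

(ii) Given $\mu$ and $X_T$, the vectors $(X_{n+j})_{j\in\mathbb N}$ are i.i.d. with law $Q_\mu$. By (2), their de Finetti survival function is
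$$S_\mu=S_{\mu^{(0)}}\prod_{l=1}^LS_{\mu^{(l)}} .$$
By Theorem 3.1 and part (i), the tuples
$$\big(S_{\mu^{(0)}},\Theta,S_{\mu^{(1)}},\ldots,S_{\mu^{(L)}}\big)\qquad\text{and}\qquad\big(S_{\bar\mu_n},\tilde\Theta,S^{(1)},\ldots,S^{(L)}\big)$$
have the same conditional law given $X_T=x$. Indeed, both arise by drawing $\theta$ from $\tau(x,\cdot)$ and then taking the survival functions of independent measures with laws $R_x,\pi_{\theta_1}(x,\cdot),\ldots,\pi_{\theta_L}(x,\cdot)$. Since $R_x$ does not depend on $\theta$, the first entry is independent of all others. ∎
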